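# THE COMPLEXITY OF UNIQUELY SOLVABLE IMPLICIT COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The implicit complementarity problem with data $(A,b,m)$ asks for a vector $x$ satisfying

$$Ax+b\ge 0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0 .$$

Suppose that $m$ is the maximum of two explicitly given rational affine mappings, and that the problem is promised to have exactly one solution for every $b$. We prove that computing the solution is hard for the class PromiseUEOPL, even when $A=I$. If the promise also covers small constant shifts of $m$, the problem is complete for this class. Under cryptographic assumptions, it therefore has no polynomial-time algorithm.

**Key Words.** Implicit Complementarity, Generalized Linear Complementarity, Existence and Uniqueness, P-Matrix, Unique End of Potential Line

## 1. INTRODUCTION

Let $A$ be an $n$ by $n$ matrix, $b$ an $n$-vector and $m$ a mapping of $R^n$ into itself. The implicit complementarity problem ICP$(A,b,m)$ consists of the conditions

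$$Ax+b\ge 0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0. \tag{1}$$

We call $(A,m)$ *uniquely solvable* if (1) has exactly one solution for every $b$. We call it *stable with radius* $r>0$ if $(A,m+c)$ is uniquely solvable for every constant vector $c$ with $\|c\|_\infty\le r$.

If $m(x)=Mx+q$ and $I-M$ is nonsingular, then (1) is a linear complementarity problem (LCP) with matrix $A(I-M)^{-1}$. By Samelson, Thrall and Wesler [15], unique solvability then means that this matrix is a P-matrix, that is, all its principal minors are positive. The simplest nonlinear case is

$$m(x)=\max\,(M^1x+q^1,\;M^2x+q^2), \tag{2}$$

with the maximum taken componentwise. Here (1) is a generalized LCP in the sense of Cottle and Dantzig [6], with three inequalities in each block. It is also a piecewise linear convex equation of the kind treated by Eaves [7].

Pang [14] developed two theories for (1). The first builds on [7] and on Megiddo and Kojima [12], and gives sufficient conditions for unique solvability when $m$ is convex. The second is a least-element theory for Z-matrices $A$ and nondecreasing $m$. For mappings of the form (2), the second theory obtains a solution from one linear program. The first supplies no algorithm. This raises the question of whether unique solvability, together with convexity of $m$, is enough to compute the solution efficiently.

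The relevant complexity class is PromiseUEOPL, introduced by Fearnley, Gordon, Mehta and Savani [8]. It contains the P-matrix LCP, simple stochastic games, and the problem of finding the sink of a unique sink orientation. The complete problems given in [8] have Boolean circuits as their input. So does the Tarski fixed point problem, for which conditional lower bounds were recently proved in [1]. Hardness of the P-matrix LCP is Conjecture 3 of [8]. Passing to generalized LCPs with the block P-property gives nothing harder, since these reduce to the P-matrix LCP [3]. Linear equations with minima and maxima are NP-hard in general [4], but the instances used there carry no guarantee of unique solvability.

We prove that solving (1) is PromiseUEOPL-hard for uniquely solvable pairs $(I,m)$ with $m$ of the form (2). For stable pairs with a given radius, it is PromiseUEOPL-complete. We know of no earlier published completeness result for this class that concerns a complementarity problem given only by matrices and vectors. The result does not settle the conjecture on the P-matrix LCP. It concerns the conclusion of Pang's uniqueness theorem [14, Theorem 3.9]; we do not claim that our instances satisfy the subgradient hypothesis of that theorem.

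It is easy to write a circuit as a system with one maximum in each equation. The difficulty is that, as $b$ varies, the equations $x_i=m_i(x)$ are replaced by equations $(Ax+b)_i=0$, and the circuit then computes incorrectly. We mix the equations by a scaled Vandermonde matrix. After the mixing, giving up *any* $j$ equations has nearly the same effect as giving up the *last* $j$ equations of the original system. Polynomial division allows this to be done with only one maximum left in each row.

The paper proceeds as follows. Section 2 collects the facts we need and derives a criterion for unique solvability. Section 3 constructs the hard instances. Section 4 proves completeness and draws a consequence for the ordinary LCP.

## 2. PRELIMINARY DISCUSSION

**2.1. Some Basic Facts.** We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones, $s_+=\max(s,0)$ and $[l]=\{1,\dots,l\}$. The leading $l$ by $l$ submatrix of $J$ is $J_{[l]}$.

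All data are rational and encoded in binary. A number is *short* if its length is bounded by a fixed polynomial in the size of the instance under discussion. Every short constant chosen below is computable in polynomial time. We use the polynomial solvability of linear programs and the following standard fact (see Schrijver [16, Chapter 13]).

**Lemma 2.1.** For each $s$ there is a number $\delta=2^{-\mathrm{poly}(s)}$ with the following property. If a system of linear equations and weak inequalities has size at most $s$, and some point violates each constraint by at most $\delta$, then the system has an exact solution.

An instance of the problem LINE consists of positive integers $k$ and $d$ (in unary), a string $w(0)\in\{0,1\}^d$, and Boolean circuits $S(t,w)$ and $V(t,w)$. Here $t$ is a $k$-bit integer and $w\in\{0,1\}^d$. Put $w(t+1)=S(t,w(t))$. It is promised that

$$V(t,w)=1\quad\text{if and only if}\quad w=w(t)\qquad(0\le t<2^k). \tag{3}$$

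The task is to find $w(2^k-1)$.

This is the sink-of-verifiable-line problem of [2], and it is complete for PromiseUEOPL. Indeed, the defining problem of that class asks for the end of a single path, given by successor and predecessor circuits, along which an integer potential increases. It reduces to LINE on letting $w(t)$ be the last vertex whose potential is at most $t$. The converse reduction is the reversible pebbling argument of [2, 11]; see [8, Section 3.1].

**2.2. A Criterion for Unique Solvability.** Take $A=I$ and put $h(x)=x-m(x)$. Then (1) reads

$$\min\,(x+b,\;h(x))=0. \tag{4}$$

For a continuous piecewise affine $h$, let $\partial h(x)$ be the generalized Jacobian. It is the convex hull of the Jacobians of the full-dimensional pieces containing $x$, and it can be smaller than the product of the generalized gradients of the components. Since $\partial h(x')\subseteq\partial h(x)$ for $x'$ near $x$, the mean value theorem (Clarke [5, Proposition 2.6.5]) gives, for all $x',x''$ near $x$,

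$$h(x')-h(x'')=H(x'-x'')\quad\text{for some }H\in\partial h(x). \tag{5}$$

As in [12, 14], we pass from a local homeomorphism to a global one. Only feasible points need to be examined.

**Proposition 2.2.** Let each $h_i$ be the minimum of finitely many affine functions, and let $\{x:h(x)\ge0\}$ be nonempty. Suppose that $\det H_{II}>0$ whenever $h(x)\ge 0$, $H\in\partial h(x)$, and $I$ is a nonempty index set with $h_I(x)=0$. Then (4) has exactly one solution for every $b$.

**Proof.** Let $\mathcal S$ be the set of pairs $(x,b)$ satisfying (4). We show that the projection $(x,b)\mapsto b$ is a homeomorphism of $\mathcal S$ onto $R^n$.

Fix $(x^0,b^0)\in\mathcal S$ and let $I=\{i:h_i(x^0)=0\}$. We claim that

$$\Theta(x,b)=(\min(x+b,h(x)),\;b)$$

is injective near $(x^0,b^0)$. Suppose that $\Theta(x',b)=\Theta(x'',b)$ at two nearby points, and put $z=x'-x''$. For $i\notin I$, both minima are attained by their first arguments, so $z_i=0$. For $i\in I$, equality of the minima gives $z_i(h_i(x')-h_i(x''))\le0$. By (5), there is an $H\in\partial h(x^0)$ with $z_i(H_{II}z_I)_i\le0$ for all $i\in I$. A P-matrix reverses the sign of no nonzero vector (Fiedler and Pták [9]). Hence $z=0$.

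By invariance of domain, $\Theta$ is a local homeomorphism at $(x^0,b^0)$. Restricting it to the inverse image of $\{0\}\times R^n$, we see that the projection of $\mathcal S$ is a local homeomorphism.

The set $\mathcal S$ is a finite union of closed polyhedra. On each of them the projection is linear and locally injective, so it is injective on the affine hull and therefore proper. Thus the projection of $\mathcal S$ is a proper local homeomorphism, and so a covering map.

Finally, each $(x,b)\in\mathcal S$ is joined to $(x,-x)$ by a segment in $\mathcal S$. The set $\{(x,-x):h(x)\ge0\}$ is a nonempty convex subset of $\mathcal S$. Hence $\mathcal S$ is nonempty and connected. A connected covering of $R^n$ has one sheet. Q.E.D.

## 3. HARD INSTANCES

Throughout this section we fix an instance of LINE satisfying (3). We first encode it as a fixed point problem. We then rewrite that problem as a system of equations whose leading principal minors are under control. Lastly we convert the system into a mapping of the form (2).

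**3.1. Encoding the Line.** Let $D=kd$. We divide $u\in R^D$ into blocks $u^0,\dots,u^{k-1}\in R^d$, in this order. Each block is meant to hold the midpoint of a segment of the line. This hierarchy follows the discrete reduction in [8, Section 3.2]; here it must be made continuous.

Write $\langle s\rangle=\max(0,\min(1,s))$. Extend $S$ and $V$ to inputs in $[0,1]$ by reading AND, OR and NOT as $\min$, $\max$ and $1-s$. Operations on vectors are componentwise. Starting from $a^k=w(0)$, define for $j=k-1,\dots,0$

$$
\begin{aligned}
\bar u^j&=\langle 2u^j-\tfrac12\rangle, &
\gamma_j&=\max_i\,\min(|u^j_i|,|u^j_i-1|),\\
\tau_j&=(\beta_{k-1},\dots,\beta_{j+1},1,0,\dots,0), &
\rho_j&=\min\big(4,\;16\max(\gamma_j,\,1-V(\tau_j,\bar u^j))\big),\\
\beta_j&=\langle \tfrac32-\rho_j\rangle, &
a^j&=\max\big(\min(\beta_j,\bar u^j),\,\min(1-\beta_j,a^{j+1})\big),\\
e_j&=k\,(2|\rho_j-1|-1), &
\mu_j&=\min(k,e_{j+1},\dots,e_{k-1})-j .
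\end{aligned}
$$

The string $\tau_j$ has $k$ entries. When these are Boolean, we read it as an integer with the most significant digit first. Next put

$$
\begin{aligned}
a^+&=S((\beta_{k-1},\dots,\beta_0),\,a^0),\\
B^j&=\max\big(\min(\bar u^j,\langle4-\rho_j\rangle),\;\min(a^+,\langle\rho_j-2\rangle)\big),\\
T^j(u)&=\max\big(0,\;\min(1,\;\mu_j,\;3B^j-1)\big).
\end{aligned}
$$

This defines a continuous mapping $T=(T^0,\dots,T^{k-1})$ of $R^D$ into $[0,1]^D$.

The target of block $j$ is $w(\tau_j)$, and $\beta_j$ records whether it has been reached. Near the target, the block recognizes it by means of $V$. Away from the target, the block obtains it from the lower blocks through $a^+$. While $\beta_j$ is fractional, the numbers $\mu_i$ switch the lower blocks off.

We shall use three immediate consequences of the definitions.

(6a) If $e_j\ge0$, then $\beta_j\in\{0,1\}$.

(6b) If $\rho_j=0$ or $\rho_j\ge2$, then $e_j\ge k$.

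(6c) If $\tau_j$ is Boolean and $\rho_j<4$, then $\bar u^j=w(\tau_j)$.

For (6c), note that $\gamma_j<1/4$ makes $\bar u^j$ Boolean. Then $V(\tau_j,\bar u^j)$ is Boolean and exceeds $3/4$, and (3) applies.

**Lemma 3.1.** Suppose that $u^i=T^i(u)$ for all $i<j$ and that $\mu_j\ge0$. Then $\tau_j$ is Boolean and $B^j=w(\tau_j)$. If also $\mu_j\ge1$ and $u^j=T^j(u)$, then $u^j=w(\tau_j)$, $\rho_j=0$ and $\beta_j=1$.

**Proof.** The second assertion follows from the first and the definitions. We prove the first by induction on $j$.

Since $\mu_j\ge0$, we have $e_i\ge j\ge 0$ for all $i>j$. By (6a), $\tau_j$ is Boolean. If $\rho_j\le2$, then $B^j=\bar u^j=w(\tau_j)$ by (6c).

Suppose that $\rho_j>2$. Then $\beta_j=0$ and $e_j\ge k$. Consider $i=j-1,\dots,0$ in turn. At each step all of $e_{i+1},\dots,e_{k-1}$ are known to be at least $j$, so $\mu_i\ge j-i\ge1$. The induction hypothesis gives $\rho_i=0$ and $\beta_i=1$, and (6b) gives $e_i\ge k$. It follows that $(\beta_{k-1},\dots,\beta_0)$ is the integer $\tau_j-1$.

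By (6c) and downward induction on $i$, we have $a^i=w((\beta_{k-1},\dots,\beta_i,0,\dots,0))$ for all $i$. Therefore $a^0=w(\tau_j-1)$ and $a^+=w(\tau_j)$. In the formula for $B^j$, at least one of $\langle4-\rho_j\rangle$ and $\langle\rho_j-2\rangle$ equals one. The former is positive only if $\bar u^j=w(\tau_j)$. Hence $B^j=w(\tau_j)$. Q.E.D.

Minima and absolute values can be expressed by maxima. Thus $T$ is computed by a circuit of polynomial size with gates

$$y_g=\max(\alpha_g,\alpha'_g),\qquad g=1,\dots,N,$$

where $\alpha_g$ and $\alpha_g'$ are affine functions of $u$ and $y_1,\dots,y_{g-1}$. Each component $T_l$ is the value $y_{o(l)}$ of some gate.

A *selection* $\theta\in\{0,1\}^N$ picks $\alpha'_g$ if $\theta_g=1$ and $\alpha_g$ otherwise. Replacing each gate by the picked argument turns $T$ into an affine mapping $T^\theta$. The selection is *active at* $u$ if every picked argument attains its maximum when the circuit is evaluated at $u$.

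**Proposition 3.2.** (a) The mapping $T$ has a fixed point, and every fixed point satisfies $u^0=w(2^k-1)$.

(b) Let $l\in[D]$. If $u_i=T_i(u)$ for all $i\le l$ and $\theta$ is active at $u$, then $T^\theta_l$ does not depend on $u_1,\dots,u_l$.

**Proof.** (a) A fixed point exists by Brouwer's theorem. Apply Lemma 3.1 to $j=k-1,\dots,0$ in turn. At each step $\mu_j=k-j\ge1$, so $u^j=w(\tau_j)$, $\beta_j=1$ and $e_j=k$. In particular, $\tau_0=2^k-1$.

(b) Let $l$ lie in block $j$, and let $B$ be the corresponding component of $B^j$. By Lemma 3.1, either $\mu_j<0$ or $3B-1\in\{-1,2\}$. If $\mu_j<0$ or $3B-1=-1$, the output gate must pick $0$. In the remaining case $3B-1=2$ does not attain the inner minimum. So $T_l^\theta$ is either a constant or the affine function to which $\theta$ reduces $\mu_j$. The part of the circuit that computes $\mu_j$ reads only $u^{j+1},\dots,u^{k-1}$. Q.E.D.

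**3.2. Leading Principal Minors.** We now treat the gate values as unknowns, a familiar step (see Mehta [13]). Let $p=N+D$ and $v=(y,u)\in R^p$. With $z_l=u_l-y_{o(l)}$, define $\Phi:R^p\to R^p$ by

$$
\begin{aligned}
\Phi_g(v)&=y_g-\alpha_g-(\alpha'_g-\alpha_g)_+ &&(g\in[N]),\\
\Phi_{N+l}(v)&=(z_l+1)_+-(z_l-1)_+-1 &&(l\in[D]).
\end{aligned}
$$

Thus $\Phi_{N+l}$ is $z_l$ truncated to $[-1,1]$.

The mapping $\Phi$ is affine apart from $R=N+2D$ terms. We write the $g$-th term as $\kappa_g(\lambda_g(v))_+$, with $\kappa_g=\pm1$ and $\lambda_g$ affine, and we let $\pi(g)$ be the component in which it occurs. The terms belonging to the gates are listed first.

For $\theta\in[0,1]^R$, let $J^\theta$ be the Jacobian obtained by replacing each $(\lambda_g)_+$ by $\theta_g\lambda_g$. We say that $\theta$ is *active at* $v$ if $\theta_g=1$ whenever $\lambda_g(v)>0$ and $\theta_g=0$ whenever $\lambda_g(v)<0$.

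**Proposition 3.3.** There is a short $\delta\in(0,1)$ with the following property. Let $\theta$ be active at $v$ and let $l\in[p]$. If $l\le N$, or if $|\Phi_i(v)|\le\delta$ for all $i\le l$, then $\det J^\theta_{[l]}=1$.

**Proof.** The matrix $J^\theta_{[N]}$ is unit lower triangular, which settles the case $l\le N$.

Let $l=N+l'$. Since $\delta<1$, we have $\Phi_{N+i}=z_i$ near $v$ for $i\le l'$, and row $N+i$ of $J^\theta$ is the gradient of $z_i$. Thus the minor depends only on $\theta_1,\dots,\theta_N$, and it is affine in each of them separately. We may therefore assume that they form a selection.

Consider the linear system in $(y,u)$ which says that each picked argument is at least the other argument, that $y_g$ equals the picked argument, and that $z_i=0$ for $i\le l'$. Its size is polynomially bounded, uniformly in $\theta$ and $l$. The point $v$ satisfies it to within $\delta$. If $\delta$ is chosen by Lemma 2.1, the system has an exact solution $(y',u')$.

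The selection is active at $u'$, and $u'_i=T_i(u')$ for $i\le l'$. Apply Proposition 3.2(b) to each $i\le l'$. It shows that the leading $l'$ by $l'$ block of the Jacobian of $u-T^\theta(u)$ is unit upper triangular. This block is the Schur complement of $J^\theta_{[N]}$ in $J^\theta_{[l]}$. Q.E.D.

**3.3. Definition of $m$.** Let $n=Rp$ and $\nu=n-p$. Partition $[n]$ into sets $I_1,\dots,I_R$ of size $p$. For each $g$, subtract from the monomial $t^{\nu+\pi(g)-1}$ its remainder on division by $\prod_{i\notin I_g}(t-i)$, and call the result

$$\varphi_g(t)=\sum_{j=1}^n\varphi_{gj}\,t^{j-1}.$$

The divisor is monic of degree $\nu$. Hence the coefficients $\varphi_{gj}$ are short integers, and

(7a) $\varphi_g(i)=0$ for $i\in[n]\setminus I_g$;

(7b) for $j>\nu$, we have $\varphi_{gj}=1$ if $j=\nu+\pi(g)$, and $\varphi_{gj}=0$ otherwise.

For $i\in I_g$, choose $\sigma_i=\pm1$ so that $\sigma_i\kappa_g\varphi_g(i)\le0$. Let $\varepsilon\in(0,1]$ be a parameter, and define $n$ by $n$ matrices

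$$Z=(\sigma_i\,i^{\,j-1})_{i,j\in[n]},\qquad E=\mathrm{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n).$$

By Vandermonde's formula, $\det Z_{I,[l]}$ is a nonzero integer for every $I\subseteq[n]$ with $|I|=l$.

For $X=(\xi,v)\in R^\nu\times R^p$, define $f(X)\in R^n$ by

$$
\begin{aligned}
f_j(X)&=\xi_j+\sum_{g=1}^R\kappa_g\,\varepsilon^{\nu+\pi(g)-j}\varphi_{gj}\,(\lambda_g(v))_+ &&(j\in[\nu]),\\
f_{\nu+j}(X)&=\Phi_j(v)&&(j\in[p]).
\end{aligned} \tag{8}
$$

Finally, put

$$h(x)=ZE\,f(EZ^Tx),\qquad m(x)=x-h(x). \tag{9}$$

**Proposition 3.4.** Each $h_i$ is the minimum of two affine functions. Thus $m$ has the form (2).

**Proof.** By (7b), the sum in (8) describes the nonlinear terms of $f_j$ for $j>\nu$ as well. The nonlinear part of $(ZEf)_i$ is therefore

$$\sum_{g=1}^R\sigma_i\kappa_g\varphi_g(i)\,\varepsilon^{\nu+\pi(g)}(\lambda_g)_+ .$$

By (7a), only the term with $i\in I_g$ can be nonzero. Its coefficient is nonpositive by the choice of $\sigma_i$. Q.E.D.

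Let $K^\theta$ be the Jacobian of $f$ after each $(\lambda_g)_+$ is replaced by $\theta_g\lambda_g$. Then

$$K^\theta=\begin{pmatrix}I&*\\0&J^\theta\end{pmatrix}. \tag{10}$$

The exponents of $\varepsilon$ in (8) are positive. So there is a short integer $\Lambda\ge1$ that bounds the absolute values of all minors of $Z$ and of $K^\theta$, for all $\theta\in[0,1]^R$ and all $\varepsilon\in(0,1]$. We now fix

$$\varepsilon=\delta/(n^24^n\Lambda^3).$$

All coefficients of $m$ are then short.

**Proposition 3.5.** Let $I$ be a nonempty subset of $[n]$, and suppose that $\|h_I(x)\|\le\varepsilon^{n+1}$. Then $\det H_{II}>0$ for every $H\in\partial h(x)$.

**Proof.** Let $l=|I|$ and $X=EZ^Tx=(\xi,v)$. The vectors $\theta$ active at $v$ form a convex set, and $K^\theta$ is affine in $\theta$. Hence $H=ZEK^\theta EZ^T$ for some active $\theta$.

We first show that $\det K^\theta_{[l]}=1$. If $l\le\nu+N$, this follows at once from (10) and Proposition 3.3. Suppose that $l>\nu+N$. Then $|f_j(X)|\le1$ for $j>l$, because these components are truncated. By (9),

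$$Z_{I,[l]}\,\big(\varepsilon^jf_j(X)\big)_{j\le l}=h_I(x)-\sum_{j>l}Z_{I,j}\,\varepsilon^jf_j(X).$$

The right side has norm at most $2n\Lambda\varepsilon^{l+1}$. By Cramer's rule, the entries of the inverse of $Z_{I,[l]}$ are at most $\Lambda$ in absolute value. Consequently

$$|f_j(X)|\le2n^2\Lambda^2\varepsilon^{\,l+1-j}\le\delta\qquad(j\le l).$$

Again (10) and Proposition 3.3 give $\det K^\theta_{[l]}=1$.

Write $\Sigma U$ for the sum of the elements of a set $U\subseteq[n]$. The Cauchy–Binet formula gives

$$\det H_{II}=\sum_{|U|=|W|=l}\varepsilon^{\Sigma U+\Sigma W}\,\det Z_{IU}\,\det K^\theta_{UW}\,\det Z_{IW}.$$

The term with $U=W=[l]$ equals $\varepsilon^{l(l+1)}(\det Z_{I,[l]})^2$, which is at least $\varepsilon^{l(l+1)}$. There are fewer than $4^n$ other terms, each of absolute value at most $\Lambda^3\varepsilon^{l(l+1)+1}$. Since $4^n\Lambda^3\varepsilon<1$, the sum is positive. Q.E.D.

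Propositions 2.2 and 3.5 together yield the main result.

**Theorem 3.6.** From an instance of LINE one can compute in polynomial time a mapping $m$ of the form (2), a rational vector $b$ and a rational $r>0$ such that

(i) the pair $(I,m)$ is stable with radius $r$, and in particular uniquely solvable;

(ii) $w(2^k-1)$ is computable in polynomial time from the solution of ICP$(I,b,m)$.

Hence solving (1) for uniquely solvable pairs $(I,m)$ with $m$ of the form (2) is PromiseUEOPL-hard.

**Proof.** Take $m$ from (9). Let $u^*$ be a fixed point of $T$, and let $y^*$ be the gate values at $u^*$. Then $\Phi(y^*,u^*)=0$. Choose $\xi^*$ so that the first $\nu$ components of $f$ vanish at $X^*=(\xi^*,y^*,u^*)$. The point $x^*=(EZ^T)^{-1}X^*$ satisfies $h(x^*)=0$.

By Proposition 3.5, every matrix in $\partial h(x^*)$ is nonsingular. By (5), $h$ is injective near $x^*$. By invariance of domain, it takes a strictly positive value. So the linear program

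$$\max\{t:\;t\le\varepsilon^{n+1},\;h(x)\ge t\mathbf 1\}$$

has a positive optimal value, which we take as $r$.

Let $\|c\|\le r$. The set $\{x:h(x)-c\ge0\}$ is nonempty. If $h_I(x)=c_I$, then $\|h_I(x)\|\le\varepsilon^{n+1}$. Propositions 3.4 and 3.5 therefore show that $h-c$ satisfies the hypotheses of Proposition 2.2. This proves (i).

Since $u^*\in[0,1]^D$, a short upper bound $C$ on $\|x^*\|$ can be computed without knowing $u^*$. Put $b=C\mathbf 1$. Then $x^*+b\ge0$ and $h(x^*)=0$, so $x^*$ solves ICP$(I,b,m)$. By (i), it is the only solution. By Proposition 3.2(a), the block $u^0$ of $EZ^Tx^*$ is $w(2^k-1)$. Q.E.D.

## 4. COMPLETENESS AND CONSEQUENCES

The converse reduction follows a parametric solution path, as the treatment of the P-matrix LCP in [8] does. Stability is used to keep the path in general position.

**Proposition 4.1.** Let each $m_i$ be the maximum of an explicit finite list of rational affine functions. The problem of solving ICP$(A,b,m)$, given $r>0$ and the promise that $(A,m)$ is stable with radius $r$, reduces in polynomial time to LINE.

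**Proof.** Let $h(x)=x-m(x)$. By the promise with $c=r\mathbf 1$, linear programming yields a point $x^0$ with $h(x^0)\ge r\mathbf 1$. Put $b^0=-Ax^0$. Every $x$ near $x^0$ with $Ax=Ax^0$ solves ICP$(A,b^0,m)$, so $A$ is nonsingular. Define

$$b(t)=(1-t)b^0+tb,\qquad\Psi(x,t)=\min(Ax+b(t),\,h(x)).$$

The equation $\Psi(x,t)=c$ says that $x$ solves ICP$(A,b(t)-c,m+c)$. For fixed $c$ with $\|c\|\le r$, it has exactly one solution $x(t)$ for each $t\in[0,1]$. The graph of $x(t)$ is a finite union of closed segments, so $x(t)$ is continuous.

Each component of $\Psi$ is the minimum of a list of affine functions. Let $\mathcal H$ consist of the hyperplanes in $R^{n+1}$ defined by equating two functions from one list whose difference is not constant. Then $\Psi$ is affine on each closed chamber of $\mathcal H$. Two distinct members of $\mathcal H$ meet in dimension at most $n-1$. The images of all these intersections under $\Psi$ therefore lie in finitely many hyperplanes of $R^n$ with short integer coefficients.

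Take $c=(\eta,\eta^2,\dots,\eta^n)$. A nonzero root of a nonzero integer polynomial with coefficients bounded by $C$ has modulus at least $1/(1+C)$. So a sufficiently small short $\eta>0$ keeps $c$ off all these hyperplanes. We also take $\eta$ so small that $\eta\le r$, that $h(x^0+A^{-1}c)\ge c$, and that Lemma 2.1 applies in the last paragraph of the proof. Then $x(0)=x^0+A^{-1}c$ is known. Moreover, each point $(x(t),t)$ lies on at most one member of $\mathcal H$. It thus lies in at most two closed chambers, which are found by evaluating signs.

For a closed chamber $Q$ meeting the path, let $t_Q$ be the largest $t\in[0,1]$ with $(x(t),t)\in Q$. This is a short rational number, computable by linear programming. If $t<1$, continuity shows that some chamber containing $(x(t),t)$ has $t_Q>t$.

Choose $k$ of polynomial size so that, with $L=2^k-1$, distinct numbers $t_Q$ differ by more than $1/L$. Then $x((i+1)/L)$ is obtained from $x(i/L)$ by following the path through at most two chambers. This takes polynomial time and defines $S$. The points $x(i/L)$ are short, and we let $w(i)$ be a canonical encoding of $x(i/L)$ of fixed length. The circuit $V$ checks the encoding and the equation $\Psi(x,i/L)=c$. Condition (3) holds by uniqueness.

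Given $x(1)$, pick from each list a function that attains the minimum at $(x(1),1)$. Consider the linear system requiring, at $t=1$, that all listed functions be nonnegative and that the picked ones vanish. The point $x(1)$ satisfies it to within $\eta$. By Lemma 2.1 it has an exact solution, which linear programming finds. That solution solves ICP$(A,b,m)$. Q.E.D.

**Theorem 4.2.** Solving (1) for rational data, with $m$ of the form (2) and $(A,m)$ promised to be stable with a given radius, is PromiseUEOPL-complete. This remains true when $A=I$.

**Proof.** Combine Theorem 3.6 and Proposition 4.1. Q.E.D.

Bitansky, Paneth and Rosen [2] construct hard instances of LINE from quasi-polynomially secure indistinguishability obfuscation and subexponentially hard injective one-way functions. Under these assumptions, the problems in Theorems 3.6 and 4.2 have no polynomial-time algorithm.

We turn lastly to the ordinary LCP with a vector $\ell$ of lower bounds:

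$$z\ge\ell,\qquad s=Mz+q\ge0,\qquad(z-\ell)^Ts=0. \tag{11}$$

Consider the promise that, for every $\ell$, problem (11) is solvable and all its solutions have the same $s$. If $M$ is nonsingular, this says exactly that $M$ is a P-matrix [15].

**Corollary 4.3.** If $M$ is allowed to be singular, solving (11) under this promise is PromiseUEOPL-hard.

**Proof.** Write the mapping in (9) as $h(x)=\min(H^1x+c^1,\,H^2x+c^2)$, and take

$$M=\begin{pmatrix}H^1&H^1\\H^2&H^2\end{pmatrix},\qquad q=\begin{pmatrix}c^1\\c^2\end{pmatrix}.$$

Let $\ell=(\ell^1,\ell^2)$ and $b=-\ell^1-\ell^2$. If $(z^1,z^2)$ solves (11), then $x=z^1+z^2$ solves (4). This $x$ is unique, and it determines $s$.

Conversely, let $x$ solve (4), and start from $z=\ell$. For each $i$ with $(x+b)_i>0$, choose $j\in\{1,2\}$ with $(H^jx+c^j)_i=0$, and add $(x+b)_i$ to $z^j_i$. The result solves (11). So the promise holds. Taking $\ell=(-b,0)$ with the vector $b$ of Theorem 3.6 completes the reduction. Q.E.D.

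**Remark.** In (9), all rows belonging to one set $I_g$ switch between their pieces on a common hyperplane. Proposition 3.5 depends on this. The hypothesis of [14, Theorem 3.9] lets the subgradients of different rows be chosen independently, and it is imposed at infeasible points as well. We leave open whether the problem remains hard for mappings of the form (2) under that stronger hypothesis.
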